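# A Sharp Parameter Window for Matrix-Independent Asymptotic Convergence of a Variable Metric Minimax Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable metric Pshenichnyi algorithm of Polak and Wiest minimizes $\max_j g^j(A_jx)$ using a multiplier-weighted metric, a scalar parameter $\gamma$, and an exact line search. The known bound on its convergence ratio depends on the matrices $A_j$ and can be arbitrarily close to one. We ask whether the same is true of the actual ratio. For problems with a nondegenerate solution in which the $g^j$ have identity Hessians, we prove that the asymptotic ratio is bounded away from one, uniformly over all matrices, dimensions and numbers of functions, if and only if $8/3<\gamma<4$. For $\gamma=7/2$ the ratio never exceeds $44/49$, and for $3.88\le\gamma<4$ its worst-case value is exactly $(\gamma/2-1)^2$. The same results hold for convex $g^j$ with locally Lipschitz Hessians when the metric is the Hessian of the Lagrangian. The length of the initial phase may still depend on the matrices.

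**Key Words.** Minimax, variable metric, exact line search, rate of convergence, conditioning, Maratos effect.

## 1. Introduction

When a smooth function is minimized by a variable metric method with an exact line search, multiplying the metric by a positive number changes nothing, because the line search undoes the scaling. For minimax problems this is no longer so. The search direction has one component which equalizes the active functions and another which moves along the ridge where they agree, and only the second is scaled.

Consider the problem

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in\underline p}g^j(A_jx),\tag{1}$$

where $\underline p\triangleq\{1,\dots,p\}$. To counter the ill-conditioning caused by the $A_j$, Polak and Wiest (Ref. 1) run the Pshenichnyi method (Ref. 2) in the metric $\gamma R(\mu)$, where $R(\mu)\triangleq\sum_j\mu^jA_j^TA_j$ and $\mu$ is the latest multiplier estimate. We call (1) a *least-squares problem* if every $g^j$ has the identity as its Hessian. Up to a constant factor, both test problems in Ref. 1 are of this kind. For such problems, with $R(\hat\mu)$ nonsingular at the optimal multiplier $\hat\mu$ and $1<\gamma<\hat K$, Theorem 4.3 of Ref. 1 bounds the convergence ratio by

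$$1-1/\hat K,\qquad \hat K\triangleq\max_{j\in\underline p}\|A_jR(\hat\mu)^{-1/2}\|^2.\tag{2}$$

The bound does not involve $\gamma$, and $\hat K$ can be arbitrarily large when a multiplier is small. It is natural to ask whether the technique really leaves this much of the ill-conditioning in place.

We show that the answer depends on $\gamma$. For $\gamma\le8/3$ and for $\gamma\ge4$, there are nondegenerate least-squares problems, with two functions of two variables, on which convergence is arbitrarily slow. This includes $\gamma=1$, for which the direction is the Newton direction of Han (Ref. 3). For $8/3<\gamma<4$, a single asymptotic ratio less than one serves for all nondegenerate least-squares problems. Thus, in the worst case, the algorithm does better when its metric overestimates the curvature by a factor of $3.5$ than when the metric is exact.

The closest earlier results are the upper bounds of Refs. 1 and 4. The obstruction behind (2) is the Maratos effect (Ref. 5). It can be removed by changing the algorithm, through correction steps (Ref. 6) or relaxed line searches (Refs. 7 and 8). One can also avoid a common metric, by giving each function its own quadratic term, at the price of a quadratically constrained subproblem (Ref. 9). These devices may well be faster than any choice of $\gamma$; our subject is the algorithm of Ref. 1 with nothing added. For smooth steepest descent with exact line search, the asymptotic behavior and the worst-case ratio are known (Refs. 10–12). We borrow from that work, and from Ref. 13, the idea of studying renormalized iterates as a dynamical system. We know of no earlier determination of the corresponding behavior for this minimax algorithm.

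In Section 2, we derive a local model of one iteration. In Section 3, we reduce the model, for any number of functions, to a scalar recursion. Section 4 contains the matrix-independent bound and a formula for the limiting ratio. Section 5 shows that both ends of the window are sharp.

## 2. Development of the Local Model

Let $f^j(x)\triangleq g^j(A_jx)$, let $\Sigma_p$ be the unit simplex, and let $l(x,\mu)\triangleq\sum_j\mu^jf^j(x)$, with Hessian $L(x,\mu)$ in $x$. Given $\varepsilon>0$, let $Q(x,\mu)$ be obtained from $L(x,\mu)$ by raising to $\varepsilon$ every eigenvalue that is smaller.

**Algorithm 2.1:**

*Data:* $x_0\in\mathbb R^n$, $\mu_{-1}\in\Sigma_p$, $\gamma>0$, $\varepsilon>0$, $i=0$.

*Step 1:* Compute the solution $h_i$, and a multiplier vector $\mu_i\in\Sigma_p$, of

$$\min_{h\in\mathbb R^n}\ \max_{j\in\underline p}\,[f^j(x_i)+\langle\nabla f^j(x_i),h\rangle]+\tfrac12\gamma\langle h,Q(x_i,\mu_{i-1})h\rangle.\tag{3}$$

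*Step 2:* Compute $\lambda_i\in\arg\min_{\lambda\in\mathbb R}\psi(x_i+\lambda h_i)$.

*Step 3:* Set $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1. ■

On a least-squares problem $L(x,\mu)=R(\mu)$, and this is Algorithm 4.1 of Ref. 1. By a nondegenerate solution we mean one that satisfies the following hypothesis, which is in force throughout.

**Hypothesis 2.1:** *(i) The $g^j$ are convex, with locally Lipschitz second derivatives.*

*(ii) Problem (1) has a solution $\hat x$, with value $\hat\psi$ and active index set $\hat J$. The gradients $\nabla f^j(\hat x)$, $j\in\hat J$, are affinely independent, and the optimal multiplier satisfies $\hat\mu^j>0$ for all $j\in\hat J$.*

*(iii) All eigenvalues of $H\triangleq L(\hat x,\hat\mu)$ exceed $\varepsilon$.* ■

A null space common to all the $A_j$, which Ref. 1 allows, can be factored out, since the algorithm never moves along it. Because $\psi\ge l(\cdot,\hat\mu)$, the solution is unique, the level sets of $\psi$ are compact, and $\psi-\hat\psi$ grows at least quadratically on each of them.

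Let $\Delta(x)\triangleq\psi(x)-\hat\psi$ and $\Delta_i\triangleq\Delta(x_i)$. The *convergence ratio* of a sequence is $\limsup_i\Delta_{i+1}/\Delta_i$, and its *root ratio* is $\limsup_i\Delta_i^{1/i}$. The second never exceeds the first. Both are taken to be zero if the sequence reaches $\hat x$.

For $x\ne\hat x$ and $j\in\hat J$, we define

$$e\triangleq x-\hat x,\qquad u\triangleq e/\|e\|,\qquad E\triangleq\tfrac12\langle e,He\rangle,\tag{4a}$$

$$a_j\triangleq\frac{f^j(x)-l(x,\hat\mu)}{E},\qquad K_j(u)\triangleq\frac{\langle u,\nabla^2f^j(\hat x)u\rangle}{\langle u,Hu\rangle},\qquad\sigma\triangleq1+\max_{j\in\hat J}a_j.\tag{4b}$$

Then $\sum_j\hat\mu^ja_j=0$, $K_j\ge0$, $\sum_j\hat\mu^jK_j=1$ and $\sigma\ge1$. Near $\hat x$, we have $\Delta/E=\sigma+O(\|e\|)$. With the *state* $(u,a)$ we associate the convex functions

$$\phi_j(s)\triangleq(1-s)^2+(1-\gamma s)a_j+(K_j-1)s^2,\qquad\phi\triangleq\max_{j\in\hat J}\phi_j.\tag{5}$$

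Note that $\phi(0)=\sigma$ and $\sum_j\hat\mu^j\phi_j(s)=(1-s)^2$.

Consider one iteration from a point $x$ with multiplier estimate $\nu$. Let $h$ and $\mu$ be the output of Step 1, write the step size as $\lambda=\gamma t$, and mark quantities at the new point by $+$. Let $\eta\triangleq\|e\|+\|\nu-\hat\mu\|$.

**Lemma 2.1:** *(a) Every sequence constructed by Algorithm 2.1 converges to $\hat x$.*

*(b) As $x\to\hat x$, uniformly in $\nu$, we have $\|h\|+\|\mu-\hat\mu\|=O(\|e\|)$ and $\Delta^+=O(E)$.*

*(c) If $\eta\to0$ with $\sigma$ bounded, then $a$ and $t$ remain bounded, $\langle\nabla f^j(\hat x),e\rangle=O(\|e\|^2)$ for $j\in\hat J$, and*

$$h=-e/\gamma+O(\eta\|e\|),\tag{6a}$$

$$[f^j(x+\gamma sh)-\hat\psi]/E=\phi_j(s)+O(\eta),\qquad j\in\hat J,\tag{6b}$$

*uniformly for $s$ in bounded sets.*

**Proof:** Let $B\triangleq\gamma Q(x,\nu)$, and let $m$ be the value of the maximum in (3) at $h$. The optimality conditions for (3) are

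$$\sum_j\mu^j\nabla f^j(x)+Bh=0,\qquad f^j(x)+\langle\nabla f^j(x),h\rangle\le m,\tag{7}$$

with equality when $\mu^j>0$.

(a) On the initial level set, $B$ and $h$ are bounded, and $B\ge\gamma\varepsilon I$. Let $\theta$ be the optimal value of (3) minus $\psi(x)$. For $\lambda\in[0,1]$,

$$\psi(x+\lambda h)\le\psi(x)+\lambda\theta-\tfrac12\lambda\gamma\varepsilon\|h\|^2+C\lambda^2\|h\|^2.$$

Hence $\Delta^+\le\Delta+\lambda_0\theta$ for a fixed $\lambda_0>0$. Substituting $-se$ in (3) and using convexity gives $\theta\le-s\Delta+C's^2$ for $s\in[0,1]$. It follows that $\Delta_i\to0$.

(b) Averaging the inequalities in (7) with the weights $\mu$, and then with the weights $\hat\mu$, gives

$$\psi(x)-\langle h,Bh\rangle\ \ge\ m\ \ge\ l(x,\hat\mu)+\langle\nabla_xl(x,\hat\mu),h\rangle.\tag{8}$$

Thus $h\to0$ and $m\to\hat\psi$, so that $\mu^j=0$ for $j\notin\hat J$. By (7) and affine independence, $\mu\to\hat\mu$. Hence, near $\hat x$, equality holds in (7) for all $j\in\hat J$, and also in the second relation of (8).

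For positive definite $B$ and affinely independent vectors $v_j$, $j\in\hat J$, the linear map

$$(d,w,\omega)\mapsto\Big(Bd+\sum_jw^jv_j,\ \ (\langle v_j,d\rangle-\omega)_{j\in\hat J},\ \ \sum_jw^j\Big)\tag{9}$$

is injective, and hence invertible. Its inverse is bounded on compact sets of such data. With $v_j=\nabla f^j(x)$, the image of $(h,\mu-\hat\mu,m-\hat\psi)$ is $O(\|e\|)$, which proves the first estimate. Now (8) gives $m-\hat\psi=O(\|e\|^2)$. Therefore $\Delta^+\le\Delta(x+h)=O(\|e\|^2)$.

(c) The $a_j$ are bounded above and have mean zero with positive weights, so they are bounded. Hence $f^j(x)-\hat\psi$ and $\langle\nabla f^j(\hat x),e\rangle$ are $O(\|e\|^2)$ for $j\in\hat J$. By Hypothesis 2.1(iii), $B=\gamma H+O(\eta)$.

Apply (9), with $\gamma H$ in place of $B$ and $v_j=\nabla f^j(\hat x)$, to $(h+e/\gamma,\ \mu-\hat\mu,\ m-\hat\psi)$. By (7) and part (b), the image is $O(\eta\|e\|)$. This proves (6a). The equality in (8) now gives

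$$m-\hat\psi=(1-2/\gamma)E+O(\eta E).$$

Substituting this and (6a) into

$$f^j(x+\lambda h)=(1-\lambda)f^j(x)+\lambda m+\tfrac12\lambda^2\langle h,\nabla^2f^j(\hat x)h\rangle+O(\|e\|^3)$$

yields (6b). Finally, $\Delta^+=O(E)$ and quadratic growth give $\|e^+\|=O(\|e\|)$. By (6a), $t$ is bounded. ■

The following consequence of (6a) and (6b) lets us pass from the algorithm to the model.

**Corollary 2.1:** *Consider any sequence of iterations along which $\eta\to0$, the states converge to $(u,a)$, and the scaled step sizes converge to $t$. Then $t$ minimizes $\phi$, and $\Delta^+/\Delta\to\phi(t)/\phi(0)$. If $t\ne1$, then $E^+/E\to(1-t)^2$, the new directions converge to $\operatorname{sign}(1-t)\,u$, and the $a_j^+$ converge to*

$$\frac{(1-\gamma t)a_j+(K_j-1)t^2}{(1-t)^2}.\tag{10}$$

■

## 3. Reduction to a Scalar Recursion

Given a state, choose $j^*\in\hat J$ with $K_{j^*}=K\triangleq\max_jK_j$. Let

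$$c\triangleq\frac\gamma2-1,\qquad k\triangleq\frac1K\in(0,1],\qquad\tau\triangleq\frac{2+\gamma a_{j^*}}{2K}.\tag{11}$$

Thus $\tau$ is the minimizer of $\phi_{j^*}$, the most sharply curved of the functions (5). By (10), a step $t\neq1$ replaces $\tau$ by

$$T(\tau,t)\triangleq\frac{(1-\gamma t)\tau+\frac12\gamma t^2+kc\,t(2-t)}{(1-t)^2}.\tag{12}$$

Let $F(t)\triangleq T(t,t)$ and $P(t)\triangleq t(1-c-t)+kc(2-t)$. Direct computation gives

$$T(\tau,t)=F(t)-\frac{(\gamma t-1)(\tau-t)}{(1-t)^2},\tag{13a}$$

$$F(t)=t+\frac{tP(t)}{(1-t)^2},\tag{13b}$$

$$F(t)=-c(1-k)v^2+(1+2c)v-(1+c+kc),\qquad v\triangleq\frac1{1-t}.\tag{13c}$$

*For the rest of this section, $\gamma>2$.* The concave quadratic $P$ then has exactly one positive root,

$$\tau^*=\tfrac12\Big[1-c-kc+\sqrt{(1-c-kc)^2+8kc}\,\Big].\tag{14}$$

Evaluating $P$ at $1-c$, $k$ and $1$ shows that $1-c<\tau^*\le1$, and that $\tau^*>k$ when $k<1$. The equation $P(\tau^*)=0$ can also be written as

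$$1-\frac{(1+c)\,\tau^{*2}}{\tau^*+ck}=(1-\tau^*)^2.\tag{15}$$

By (12), $F$ is increasing on $[0,1/\gamma]$. By (13c), when $k<1$,

$$\max F=\tau_{\max}\triangleq\frac{(1+2ck)^2}{4c(1-k)}.\tag{16}$$

**Lemma 3.1:** *Let $\tilde\tau\triangleq[2+\gamma(\sigma-1)]/(2K)$. Then $\tilde\tau\ge\max\{k,\tau\}$, and*

$$\frac{\min\phi}{\phi(0)}\le1-\min\{\tilde\tau,1/\gamma\}\,\frac{(1+c)\tilde\tau}{\tilde\tau+ck}\le1-\min\{\tilde\tau,1/\gamma\}.\tag{17}$$

**Proof:** The first claim follows from $\sigma-1\ge\max\{0,a_{j^*}\}$. For $0\le s\le1/\gamma$, (5) gives $\phi(s)\le\sigma-2K\tilde\tau s+Ks^2$. Taking $s=\min\{\tilde\tau,1/\gamma\}$ yields $\phi(s)\le\sigma-K\tilde\tau s$. Since $\sigma=K(\tilde\tau+ck)/(1+c)$ and $\tilde\tau\ge k$, (17) follows. ■

Use Lemma 2.1(b) when $\sigma$ is large, and Lemmas 2.1(c) and 3.1 otherwise. They give a problem-dependent $\bar\rho<1$ such that $\Delta^+\le\bar\rho\Delta$ whenever $\eta$ is small. Also, $\eta_{i+1}=O(\Delta_i^{1/2})$ by Lemma 2.1(b). Hence

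$$\sum_{i'\ge i}\eta_{i'}\to0\quad\text{as }\eta_i\to0,\tag{18}$$

uniformly over all sequences constructed on a given problem.

The next lemma is the reason that the number of functions plays no role. It says that the exact step lies between the unit step and the step preferred by the most sharply curved function.

**Lemma 3.2:** *If $\tau<2/\gamma$, then every minimizer $t$ of $\phi$ is positive and lies in the closed interval with endpoints $\tau$ and $1/\gamma$. Consequently, $T(\tau,t)\le F(t)$.*

**Proof:** The right derivative of $\phi$ at zero is $-2-\gamma(\sigma-1)<0$, so $t>0$. For $j\in\hat J$, the difference

$$D(s)\triangleq\phi_j(s)-\phi_{j^*}(s)=(1-\gamma s)(a_j-a_{j^*})-(K-K_j)s^2$$

satisfies the identity

$$(\gamma s-1)D'(s)=\gamma D(s)+(K-K_j)\,s\,(2-\gamma s).\tag{19}$$

If $s\in[0,2/\gamma]$ and $\phi_j(s)=\phi(s)$, the right side is nonnegative. Therefore

$$(\gamma s-1)\phi_j'(s)\ge(\gamma s-1)\phi_{j^*}'(s)=2K(\gamma s-1)(s-\tau).$$

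For $\max\{\tau,1/\gamma\}<s\le2/\gamma$, it follows that every function which is maximal at $s$ has a positive derivative there. For $0\le s<\min\{\tau,1/\gamma\}$, every such function has a negative derivative. Convexity of $\phi$ now locates $t$, and (13a) gives the last claim. ■

We now return to the algorithm. Fix a unit vector $u$, and with it $j^*$, $K$, $k$ and $F$. Let $\tau_i$ be given by (11), with these fixed $j^*$ and $K$, and with $a_{j^*}$ evaluated at $x_i$. We call a number $\bar\tau\in[1/\gamma,2/\gamma)$ a *barrier* if $F<\bar\tau$ on $[0,\bar\tau]$. We call an infinite sequence *trapped at* $(u,\bar\tau)$ if $u_i\to u$, the $\sigma_i$ are bounded, and $\tau_i\le\bar\tau$ for all large $i$.

**Lemma 3.3:** *Let $\bar\tau$ be a barrier, and let $M,\delta>0$. There exists $\delta'>0$ with the following property. If an iterate satisfies*

$$\eta_i<\delta',\qquad\|u_i-u\|<\delta',\qquad\sigma_i\le M,\qquad\tau_i\le\bar\tau,$$

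*then the sequence is infinite, the $\sigma_{i'}$ are bounded, $\tau_{i'}\le\bar\tau$ for all $i'\ge i$, and $u_{i'}$ converges to a point within $\delta$ of $u$.*

**Proof:** We may assume that $M>M_0\triangleq[(\gamma-1)^2+K-1]/(\gamma-2)^2$. Consider a model step from a state with direction $u$ and $\tau\le\bar\tau$. By Lemma 3.2,

$$0<t\le\bar\tau<\frac2\gamma,\qquad\tau^+\le F(t)<\bar\tau,\qquad\sigma^+=\frac{\phi(t)}{(1-t)^2}\le\frac{\phi(1/\gamma)}{(1-2/\gamma)^2}=M_0<M.$$

The set of vectors $a$ with $\sigma\le M$ and $\tau\le\bar\tau$ is compact. By Corollary 2.1, there is therefore a $\delta_0\in(0,\delta)$ such that, whenever $\eta_i<\delta_0$, $\|u_i-u\|<\delta_0$, $\sigma_i\le M$ and $\tau_i\le\bar\tau$, we have

$$t_i\le2/\gamma,\qquad\sigma_{i+1}\le M,\qquad\tau_{i+1}\le\bar\tau.$$

Since $2/\gamma<1$, (6a) then gives $x_{i+1}\neq\hat x$ and $\|u_{i+1}-u_i\|\le C\eta_i$, after reducing $\delta_0$ if necessary. By (18), we can choose $\delta'$ so small that these increments never carry the direction out of the $\delta_0$-neighborhood of $u$. The result follows by induction, and the directions converge because the increments are summable. ■

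**Proposition 3.1:** *Let $\bar\tau$ be a barrier, let a sequence be trapped at $(u,\bar\tau)$, and let $\ell\triangleq\liminf_i\tau_i$.*

*(a) Either $\ell\ge\tau^*$, or $\ell=T(\tau,t)$ for some $\tau$ and $t$ with $1/\gamma<\tau\le\max_{[0,\bar\tau]}F$ and $1/\gamma\le t\le\tau$.*

*(b) If $\bar\tau=1/\gamma$, then $t_i\to\tau^*$ and $\Delta_{i+1}/\Delta_i\to(1-\tau^*)^2$.*

**Proof:** By compactness and Corollary 2.1, every accumulation point of the states is the result of a model step from another accumulation point. By Lemma 3.2, all accumulation points of $\{\tau_i\}$ are therefore at most $\max_{[0,\bar\tau]}F$.

(a) Write $\ell=T(\tau,t)$, where $\tau\ge\ell$ is an accumulation point. If $\tau>1/\gamma$, Lemma 3.2 gives the second alternative. Otherwise $\ell\le\tau\le t\le1/\gamma$ and $t>0$. Since $T$ is then nondecreasing in its first argument,

$$0\ge T(\ell,t)-\ell=\frac{t}{(1-t)^2}\Big[(1+c-\ell-kc)\,t+2c(k-\ell)\Big].$$

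The coefficient of $t$ in the bracket is positive, so $\ell>k>0$. Replacing $t$ by $\ell$ in the bracket gives $P(\ell)\le0$. Hence $\ell\ge\tau^*$.

(b) Since $F(1/\gamma)<1/\gamma$, (13b) gives $\tau^*<1/\gamma$. In particular $K>1$, because $k=1$ would give $\tau^*=1$. By (a), $\ell\ge\tau^*>k$. Thus $a_{j^*}>0$ at every accumulation point.

Let $b_j\triangleq a_j-a_{j^*}(K_j-1)/(K-1)$, with the $K_j$ evaluated at $u$. By (10), a model step with $t\in(0,1/\gamma]$ multiplies $b_j$ by $(1-\gamma t)/(1-t)^2$, which lies in $[0,1)$. Applying this to an accumulation point at which $|b_j|$ is largest shows that $b_j\to0$. At every accumulation point, therefore,

$$\phi_j(s)-(1-s)^2=\frac{K_j-1}{K-1}\big[\phi_{j^*}(s)-(1-s)^2\big].$$

The bracket is positive on $[0,1/\gamma]$. Hence $\phi=\phi_{j^*}$ on this interval, and $t=\tau$.

Let $\ell'\triangleq\limsup_i\tau_i$. Then $\ell'=F(\tau)\le F(\ell')$ for some accumulation point $\tau$, so that $P(\ell')\ge0$ and $\ell'\le\tau^*$. Thus $\tau_i$ and $t_i$ converge to $\tau^*$. The ratio $\Delta_{i+1}/\Delta_i$ converges to $\phi_{j^*}(\tau^*)/\phi_{j^*}(0)$, which is the left side of (15). ■

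## 4. Rate of Convergence of the Algorithm

The numbers $4$ and $8/3$ can be read off from the limiting case $k=0$. By (13b), short steps tend to lengthen exactly when $c<1$, that is, when $\gamma<4$. By (16), $\tau$ stays below the threshold $2/\gamma$ of Lemma 3.2 when $1/(4c)<1/(1+c)$, that is, when $\gamma>8/3$. The next lemma makes the second observation quantitative. Let

$$\kappa\triangleq\frac{3\gamma-8}{2\gamma^2}.\tag{20}$$

For $8/3<\gamma<4$, we have $0<\kappa\le1/8<1/\gamma$.

**Lemma 4.1:** *Let $8/3<\gamma<4$ and $0<k\le\kappa$. Then $\tau_{\max}<2/\gamma$, and $T(\tau,t)\ge\kappa$ whenever $1/\gamma\le t\le\tau\le\tau_{\max}$.*

**Proof:** Since $k\le1/8$ and $c<1$, we have $k(4c^2+4c+5/2)\le3/2$. It follows that

$$4c\,\tau_{\max}=1+k\,\frac{1+4c+4c^2k}{1-k}\le1+k\,(4c+\tfrac52)=1+k\,(2\gamma-\tfrac32).$$

Also, $4c\cdot2/\gamma=1+2\gamma\kappa$. Hence

$$\frac2\gamma-\tau_{\max}\ge\frac{2\gamma(\kappa-k)+\frac32k}{4c}>0.\tag{21}$$

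For $t$ and $\tau$ as stated,

$$(1-\gamma t)\tau+\tfrac12\gamma t^2\ge\tfrac12\gamma\tau\,(2/\gamma-\tau)\ge\tfrac12(2/\gamma-\tau_{\max}).$$

Moreover, $t(2-t)\ge(2\gamma-1)/\gamma^2$ and $(1-t)^{-2}\ge\gamma^2/(\gamma-1)^2$. By (12) and (21),

$$(\gamma-1)^2\,T(\tau,t)\ge\frac{\gamma^3}{4c}(\kappa-k)+\Big[\frac{3\gamma^2}{16c}+c(2\gamma-1)\Big]k.$$

The first coefficient is at least $\gamma^2$, because $4c\le\gamma$. The second is at least $\gamma^2-\frac52\gamma+4$, because $\gamma^2\ge16c$. Both exceed $(\gamma-1)^2$, and so $T(\tau,t)\ge\kappa$. ■

**Theorem 4.1:** *Suppose that Hypothesis 2.1 holds and that $8/3<\gamma<4$. Then every infinite sequence constructed by Algorithm 2.1 satisfies*

$$\limsup_{i\to\infty}\frac{\psi(x_{i+1})-\hat\psi}{\psi(x_i)-\hat\psi}\le\max\Big\{\Big(\frac\gamma2-1\Big)^2,\ 1-\frac{3\gamma-8}{2\gamma^2}\Big\}<1.\tag{22}$$

**Proof:** Suppose that the convergence ratio $\rho$ exceeds $\max\{c^2,1-\kappa\}$. Take a subsequence along which $\Delta_{i+1}/\Delta_i\to\rho$. By Lemma 2.1, $\eta_i\to0$, and $\sigma_i$ is bounded along this subsequence. We may therefore assume that its states converge to some $(u,a)$. For this limit state, Corollary 2.1 and Lemma 3.1 give

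$$\max\{k,\tau\}\le\tilde\tau<\kappa<1/\gamma.\tag{23}$$

By Lemma 4.1, any $\bar\tau$ strictly between $\max\{\tau_{\max},1/\gamma\}$ and $2/\gamma$ is a barrier. Apply Lemma 3.3 at a late index of the subsequence. The directions $u_i$ then converge, and their limit is the accumulation point $u$. Thus the whole sequence is trapped at $(u,\bar\tau)$.

By Proposition 3.1(a) and Lemma 4.1, $\liminf_i\tau_i\ge\min\{\tau^*,\kappa\}$. In view of (23), the limit state satisfies $\tau^*\le\tau\le\tilde\tau<1/\gamma$. Now (17), (15) and $1-c<\tau^*\le1$ give

$$\rho\le1-\frac{(1+c)\tilde\tau^2}{\tilde\tau+ck}\le1-\frac{(1+c)\tau^{*2}}{\tau^*+ck}=(1-\tau^*)^2\le c^2,$$

which is a contradiction. ■

For $\gamma=7/2$, the bound (22) equals $44/49$. When $\gamma>2+\sqrt2$, we can also describe every slowly converging sequence exactly. Let

$$\kappa_1\triangleq\frac{\gamma^2-4\gamma+2}{\gamma(\gamma-2)(2\gamma-1)}\in(0,1/\gamma).\tag{24}$$

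**Theorem 4.2:** *Suppose that Hypothesis 2.1 holds and that $\gamma>2+\sqrt2$. If a sequence constructed by Algorithm 2.1 has convergence ratio greater than $1-\kappa_1$, then its directions converge to some $u$, and*

$$\lambda_i\to\gamma\tau^*,\qquad\frac{\psi(x_{i+1})-\hat\psi}{\psi(x_i)-\hat\psi}\to(1-\tau^*)^2.\tag{25}$$

*Here $\tau^*$ is given by (14), with $1/k=K=\max_{j\in\hat J}K_j(u)>1/\kappa_1$.*

**Proof:** As in the proof of Theorem 4.1, there is a limit state $(u,a)$ with $\max\{k,\tau\}<\kappa_1<1/\gamma$. The inequality $k<\kappa_1$ is equivalent to $P(1/\gamma)<0$. Since $F$ increases on $[0,1/\gamma]$, it follows that $1/\gamma$ is a barrier. By Lemma 3.3, the sequence is trapped at $(u,1/\gamma)$, and Proposition 3.1(b) applies. ■

Expanding (14) as $K\to\infty$ shows three regimes:

$$(1-\tau^*)^2=\begin{cases}(\gamma/2-1)^2+O(1/K),&2+\sqrt2<\gamma<4,\\[2pt]1-\sqrt{8/K}+O(1/K),&\gamma=4,\\[2pt]1-\dfrac{4(\gamma-2)}{(\gamma-4)K}+O(1/K^2),&\gamma>4.\end{cases}\tag{26}$$

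## 5. Examples of Slow Convergence

All of our lower bounds come from a single family of least-squares problems.

**Problem 5.1:** For $K>1$, $k=1/K$ and $x=(\xi,\zeta)\in\mathbb R^2$, let

$$f^1(x)=\tfrac12\zeta^2-k\zeta,\qquad f^2(x)=\tfrac12K\xi^2+\tfrac12\zeta^2+(1-k)\zeta.\tag{27}$$

Here $A_1=[\,0\ \ 1\,]$, $A_2=\operatorname{diag}(\sqrt K,1)$, $\hat x=0$, $\hat\mu=(1-k,k)$, $H=I$ and $\hat K=K$. Hypothesis 2.1 holds for every $\varepsilon<1$. ■

By Lemma 2.1(c), if $x\to0$ with $\sigma$ bounded, then the only possible limit directions are $u=\pm(1,0)$. For these, $K_1=0$ and $K_2=K$. The ridge $\{f^1=f^2\}$ corresponds to $a_1=a_2=0$, and hence to $\tau=k$. By *initial data near the ridge* we mean the nonempty, relatively open set of pairs $(x_0,\mu_{-1})$ for which $\eta_0$ and $|a_2|$ are sufficiently small.

**Proposition 5.1:** *Let $\gamma>2+\sqrt2$ and $K>1/\kappa_1$. On Problem 5.1, (25) holds for all initial data near the ridge.*

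**Proof:** As in Theorem 4.2, $1/\gamma$ is a barrier. Also, $\tau_0$ is close to $k<1/\gamma$, and $u_0$ is close to $\pm(1,0)$. By Lemma 3.3, the $\sigma_i$ are bounded and the directions converge, necessarily to $\pm(1,0)$. Proposition 3.1(b) now applies. ■

Table 1 evaluates (25) and compares it with the bound (2). The last column gives $\lceil\log0.1/\log\rho\rceil$, the number of iterations per decimal digit at ratio $\rho$.

**Table 1: Limiting ratios on Problem 5.1, computed from (14).**

| | $K=10^2$ | $K=10^4$ | Iterations, $K=10^4$ |
|---|---|---|---|
| Bound (2) | 0.99 | 0.9999 | 23,025 |
| $\gamma=6$ | 0.926 | 0.9992 | 2,880 |
| $\gamma=4$ | 0.746 | 0.972 | 82 |
| $\gamma=3.75$ | 0.636 | 0.763 | 9 |

Below the window, slow convergence has a different cause. The steps grow from a very small size until the line search lands on the ridge, and then the process starts over.

**Theorem 5.1:** *Let $0<\gamma\le8/3$. There are a constant $C$, depending only on $\gamma$, and arbitrarily large values of $K$ with the following property. On Problem 5.1, for all initial data near the ridge, the step sizes are asymptotically periodic, the convergence ratio is at least $1-1/K$, and the root ratio is at least $1-C(\log K)/K$.*

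**Proof:** Throughout, $k$ is small, and constants depend only on $\gamma$. Formulas (12) and (13) hold for all $\gamma>0$. With $y\triangleq\gamma a_2/[2(K-1)]$, the model for Problem 5.1 is

$$\tau=k+(1-k)y,\qquad\phi_1'(s)=-2(1-y),\qquad\phi_2(s)-\phi_1(s)=K\,(s^2-2ys+2y/\gamma).\tag{28}$$

If $\tau\ne1$ and $F(\tau)>k$, then $\phi_2(\tau)>(1-\tau)^2>\phi_1(\tau)$. In that case, $t=\tau$ is the unique minimizer of $\phi$, and the next value of $\tau$ is $F(\tau)$.

*(i) A state from which the line search lands on the ridge.* Let $y=(2/\gamma)(1+k)$, which corresponds to

$$\tau=b(k)\triangleq k+(2/\gamma)(1-k^2).$$

The roots of $\phi_2-\phi_1$ are $t_\pm=y\pm(2/\gamma)\sqrt{k(1+k)}$. Since $\tau-y=O(k)$, we have $t_-<\tau<t_+$. Also, $y\ne1$ for small $k>0$.

Thus $\phi$ decreases to the left of $t_-$, increases to the right of $t_+$, and is affine with nonzero slope between them. Its unique minimizer $t^\circ$ is $t_+$ if $y<1$, and $t_-$ if $y>1$. Neither $\phi_1'$ nor $\phi_2'$ vanishes at $t^\circ$. If $\gamma\ne2$, then $t^\circ\to2/\gamma$ as $k\to0$. If $\gamma=2$, then $1-t^\circ=\sqrt{k(1+k)}-k$. In both cases, $|1-t^\circ|\ge\frac12\sqrt k$.

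*(ii) Reaching this state from the ridge.* If $c\le0$, then (13c) shows that $F$ increases from $0$ to $\infty$ on $[0,1)$. If $0<c\le1/3$, then $F$ increases from $0$ to $\tau_{\max}$, which it attains at $t=1-2c(1-k)/(1+2c)$. In this case,

$$\tau_{\max}\ge k+\frac{1+k}{4c}\ge b(k).$$

In both cases, the equation $F(z)=b(k)$ has a least solution $z(k)\in(0,1)$. By (13c), it is continuous for small $k\ge0$. Moreover, $z(0)<2/\gamma=b(0)$. This is clear for $c\le0$, and for $c>0$ it follows from $z(0)\le1/(1+2c)$.

By (13b), $P(z(k))$ is therefore bounded below by a positive constant. Also, $P(k)=(1+c)k(1-k)$. Since $P$ is concave, $P(\tau)$ is at least a constant multiple of $\tau$ on $[k,z(k)]$. It is also at most a constant multiple of $\tau$ there. Hence, for some constants $C_1,C_2>0$,

$$\tau(1+C_1\tau)\le F(\tau)\le\tau(1+C_2\tau),\qquad k\le\tau\le z(k).\tag{29}$$

Let $s_0=k$ and $s_{i+1}=F(s_i)$, and let $N(k)$ be the first index with $s_N\ge z(k)$. By (29), $N(k)$ is finite, and $1/s_{i+1}\ge1/s_i-C_2$ for $i<N(k)$. Hence

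$$N(k)\ge\big(K-1/z(k)\big)/C_2.\tag{30}$$

The function $N(\cdot)$ is locally constant at every $k$ with $s_N\ne z(k)$. By (30), it is not constant on any interval $(0,k_0)$. There are therefore arbitrarily small $k$ with $s_N=z(k)$, and we fix one of them.

Starting on the ridge, the model takes the steps $s_0,\dots,s_N,t^\circ$, and returns to the ridge. Each step is the unique minimizer, and none equals $1$.

*(iii) The algorithm follows this cycle.* Consider initial data for which $\eta_0\to0$ and $a_2\to0$. Applying Corollary 2.1 $N+2$ times shows that the first $N+2$ scaled steps converge to those of the cycle.

The restrictions of $f^1$ and $f^2$ to a line are quadratics, so (6b) also holds for their derivatives. By (i), neither derivative vanishes at the last of these steps, once the data are close enough to the limit. At a minimizer along the line with this property, the two functions must be equal. Hence $x_{N+2}$ lies exactly on the ridge.

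Since $\eta_{i+1}=O(\Delta_0^{1/2})$ for all $i$, the argument repeats indefinitely for initial data near the ridge. The steps converge to the cycle, because $\eta_i\to0$.

*(iv) The ratios.* The first step of the cycle has ratio $\phi(k)/\phi(0)=1-k$. Along the sequence, $\Delta_i/E_i$ is bounded above and away from zero. Hence the root ratio is

$$\Big[(1-t^\circ)^2\prod_{i=0}^N(1-s_i)^2\Big]^{1/(N+2)}.\tag{31}$$

By (29), $\sum_{i=0}^N\log(1+C_1s_i)\le\log(b(k)/k)$, so that $\sum_{i=0}^Ns_i=O(\log K)$. The $s_i$, $i\le N$, are bounded away from $1$, and $(1-t^\circ)^2\ge k/4$. The logarithm of the bracket in (31) is therefore at least $-O(\log K)$. Combining this with (30) completes the proof. ■

In particular, for $1<\gamma\le8/3$ and these values of $K$, the bound (2) is attained. For $\gamma=1$, the theorem confirms by example the linear convergence of Han's method with exact line search that was observed in Ref. 1.

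We can now answer the question raised in Section 1.

**Theorem 5.2:** *Let $\rho^*(\gamma)$ be the supremum of the convergence ratios of Algorithm 2.1, over all initial data and all problems, of any size, that satisfy Hypothesis 2.1. Then*

*(a) $\rho^*(\gamma)<1$ if and only if $8/3<\gamma<4$;*

*(b) $\rho^*(\gamma)=(\gamma/2-1)^2$ for $3.88\le\gamma<4$.*

*Both statements remain true for the root ratio, and when the supremum is restricted to least-squares problems.*

**Proof:** Theorem 4.1 gives $\rho^*(\gamma)<1$ inside the window. Theorem 5.1 gives $\rho^*(\gamma)=1$ for $\gamma\le8/3$. Proposition 5.1 and (26) give $\rho^*(\gamma)=1$ for $\gamma\ge4$, and $\rho^*(\gamma)\ge c^2$ for $2+\sqrt2<\gamma<4$. These lower bounds use only least-squares problems, and they apply to the root ratio as well.

Finally, $c^2$ and $\kappa$ both increase on $[3.88,4)$. At $\gamma=3.88$, we have $c^2=0.8836>1-\kappa$. Hence the bound (22) equals $c^2$ on this interval. ■

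The examples also limit what the metric $\gamma R(\mu)$ can achieve for more general functions.

**Corollary 5.1:** *Consider Algorithm 4.1 of Ref. 1 on the class of nondegenerate problems for which the Hessians of the $g^j$ have all their eigenvalues in $[\beta_1,\beta_2]$, where $\beta_1>0$. Its convergence ratio can be uniformly bounded away from one only if $\frac83\beta_2<\gamma<4\beta_1$. In particular, no value of $\gamma$ gives such a bound when $\beta_2/\beta_1\ge3/2$.*

**Proof:** Multiply (27) by any $\beta\in[\beta_1,\beta_2]$. On the resulting problem, that algorithm constructs the same iterates as Algorithm 2.1 does on Problem 5.1 with parameter $\gamma/\beta$. By Theorem 5.1 and Proposition 5.1, a uniform bound requires $8/3<\gamma/\beta<4$. ■

## 6. Conclusion

On nondegenerate least-squares minimax problems, the variable metric technique of Polak and Wiest, with exact line search, has an asymptotic ratio bounded independently of the matrices precisely when $8/3<\gamma<4$. Above this window, the iterates can settle near the ridge and take short steps forever. Below it, the line search can return them to the ridge periodically. Inside it, neither can happen.

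The guarantee is asymptotic. From the ridge of Problem 5.1, the first step has ratio close to $1-1/K$ for every $\gamma$, so the initial phase still depends on the matrices. We have not determined the exact value of $\rho^*(\gamma)$ for $8/3<\gamma<3.88$. Nor do we know whether the necessary condition in Corollary 5.1 is sufficient when $1<\beta_2/\beta_1<3/2$.

## 7. References

1. POLAK, E. and WIEST, E. J., *A Variable Metric Technique for the Solution of Affinely Parametrized Nondifferentiable Optimal Design Problems*, University of California, Berkeley, Memorandum No. UCB/ERL M88/42, 1988, revised 1989.
2. PSHENICHNYI, B. N. and DANILIN, YU. M., *Numerical Methods in Extremal Problems*, Nauka, Moscow, 1975.
3. HAN, S. P., *Variable Metric Methods for Minimizing a Class of Nondifferentiable Functions*, Mathematical Programming, Vol. 20, pp. 1–13, 1981.
4. WIEST, E. J. and POLAK, E., *On the Linear Convergence of the Pshenichnyi Method of Linearizations*, University of California, Berkeley, Memorandum No. UCB/ERL M89/55, 1989.
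5. MARATOS, N., *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, Ph.D. Thesis, Imperial College, London, 1978.
6. MAYNE, D. Q. and POLAK, E., *A Superlinearly Convergent Algorithm for Constrained Optimization Problems*, Mathematical Programming Study 16, pp. 45–61, 1982.
7. ZHOU, J. L. and TITS, A. L., *Nonmonotone Line Search for Minimax Problems*, Journal of Optimization Theory and Applications, Vol. 76, pp. 455–476, 1993.
8. BERAHAS, A. S., BOLLAPRAGADA, R. and SHI, J., *Modified Line Search Sequential Quadratic Methods for Equality-Constrained Optimization with Unified Global and Local Convergence Guarantees*, arXiv:2406.11144, 2024.
9. BOLTE, J., CHEN, Z. and PAUWELS, E., *The Multiproximal Linearization Method for Convex Composite Problems*, Mathematical Programming, Vol. 182, pp. 1–36, 2020.
10. AKAIKE, H., *On a Successive Transformation of Probability Distribution and Its Application to the Analysis of the Optimum Gradient Method*, Annals of the Institute of Statistical Mathematics, Vol. 11, pp. 1–16, 1959.
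11. FORSYTHE, G. E., *On the Asymptotic Directions of the s-Dimensional Optimum Gradient Method*, Numerische Mathematik, Vol. 11, pp. 57–76, 1968.
12. DE KLERK, E., GLINEUR, F. and TAYLOR, A. B., *On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions*, Optimization Letters, Vol. 11, pp. 1185–1199, 2017.
13. PRONZATO, L., WYNN, H. P. and ZHIGLJAVSKY, A. A., *Dynamical Search*, Chapman and Hall/CRC, Boca Raton, Florida, 2000.
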